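# How much approximation power do incoherent bases add?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 2003, Gribonval and Nielsen conjectured that a union of mutually incoherent orthonormal bases doubles the rate of best $m$-term approximation of some signals, compared with the rate predicted by their sparsest $\ell^\tau$ expansion. We determine all the gains that can occur. For every $L\ge2$ and every $\beta\in[1,2]$, there is a union of $L$ perfectly incoherent bases whose gain is exactly $\beta$, simultaneously for all $0<\tau<2$. The main step is a Bernstein inequality that remains valid far beyond the spark of the dictionary. We then study the classical examples. The conjecture holds at $\tau=1$ for the chirp dictionary: in every large prime dimension $p$, a spike is a sum of $p^{1/2+o(1)}$ chirps up to a negligible error. The Dirac–Fourier dictionary also gains a power of $m$: in every large dimension $N$, a chirp is close to a sum of $N^{1-c}$ spikes and sines. Similar gains hold for the Haar–Walsh pair and for complete systems of incoherent bases.

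**Keywords:** Nonlinear approximation, Bernstein inequality, mutually unbiased bases, chirps, spikes and sines, Matching Pursuit.

## 1. INTRODUCTION

Redundant dictionaries were introduced to represent signals that mix features of different kinds [2, 3]. If each feature is sparse in its own basis, the mixture is sparse in the union of the bases. Gribonval and Nielsen [1] asked whether this is the only benefit, or whether a union can also approximate signals that are not such mixtures.

Let $\mathcal D=\{g_k\}$ be a dictionary in a complex Hilbert space $\mathcal H$. Write $\Sigma_m$ for the set of linear combinations of at most $m$ atoms, and $\sigma_m(f)$ for the distance from $f$ to $\Sigma_m$. For $0<\tau<2$ put

$$|f|_\tau:=\inf\Big\{\|c\|_\tau:\ f=\sum_kc_kg_k\Big\},\qquad \mathcal H^\tau:=\{f:|f|_\tau<\infty\},\qquad \alpha:=\frac1\tau-\frac12 .$$

In an orthonormal basis, $f\in\mathcal H^\tau$ implies $\sigma_m(f)=O(m^{-\alpha})$, and any faster power rate implies $f\in\mathcal H^\tau$ [4]. The first implication persists for finite unions of bases. We measure the failure of the second by the *gain*

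$$\beta_\tau(\mathcal D):=\inf\big\{b>0:\ \sigma_m(f)=O(m^{-b\alpha})\ \Longrightarrow\ f\in\mathcal H^\tau\big\}.$$

Two orthonormal bases of $\mathbb C^N$ are *perfectly incoherent*, or mutually unbiased, if all inner products between them have modulus $N^{-1/2}$. We call $\mathcal D$ an *incoherent union* if $\mathcal H$ is an orthogonal sum of blocks of finite dimensions $N_j\to\infty$, and $\mathcal D$ consists of at least two pairwise perfectly incoherent bases of each block. The Haar and Walsh systems form an example in the mean-zero subspace of $L^2(0,1)$. When the number of bases per block is unbounded, we only consider $\tau\le1$.

Every incoherent union satisfies the Bernstein inequality [1, 5]

$$|f|_\tau\le Cm^{2\alpha}\|f\|,\qquad f\in\Sigma_m, \tag{1}$$

so its gain is at most 2. The conjecture that closes [1] is that (1) is sharp for unions of incoherent bases. Its authors later proved sharpness in a wider class of blockwise incoherent dictionaries [5] (see [6, Section 1.7]). They also showed that a restricted isometry property of order proportional to the dimension gives gain 1, which covers Gaussian dictionaries [6]. Our first result says exactly what perfect incoherence allows.

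**THEOREM 1.1.** *Let $L\ge2$ and $1\le\beta\le2$. There is an incoherent union of $L$ bases such that, for every $0<\tau<2$,*

$$|f|_\tau\le C\,(m\log^62m)^{\beta\alpha}\|f\|\qquad\text{for all } m\ge1,\ f\in\Sigma_m, \tag{2}$$

*while for infinitely many $m$ some nonzero $f\in\Sigma_m$ has $|f|_\tau\ge c\,m^{\beta\alpha}\|f\|$. In particular, $\beta_\tau(\mathcal D)=\beta$ for all $\tau$.*

Thus the conjecture is true for the class of incoherent unions, and false as a statement about each member. The difficult part is (2). These dictionaries have linear dependencies among $2\sqrt N$ atoms of a block, so the restricted isometry approach is not available.

Since incoherence does not determine the gain, the examples of [1] must be examined individually. Write $e(y)=e^{2\pi\mathrm iy}$. For an odd prime $q$ and $N=q^j$, the *chirps*

$$x\mapsto N^{-1/2}e\big((a\,x\cdot x+b\cdot x)/q\big),\qquad a\in\mathbb Z_q,\ b\in\mathbb Z_q^j, \tag{3}$$

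form $q$ perfectly incoherent bases of $\ell^2(\mathbb Z_q^j)$, one for each $a$.

**THEOREM 1.2.**

1. *Let $\varepsilon,A>0$. For every sufficiently large prime $p$, the spike $\delta_0\in\ell^2(\mathbb Z_p)$ is within $p^{-A}$ of a linear combination of at most $p^{1/2+\varepsilon}$ chirps, taken from at most $p^\varepsilon$ bases. The incoherent union formed by all chirps on $\mathbb Z_p$, with $p$ running over any infinite set of odd primes, has $\beta_1=2$, and $\beta_\tau\ge2/(2-\tau)>1$ for $\tau\le1$.*
2. *For a fixed odd prime $q$, the chirps (3) with $j=1,2,\dots$ form an incoherent union of $q$ bases with $\beta_\tau\ge2-C\log\log q/\log q$ for $1\le\tau<2$.*

The oldest incoherent pairs already produce a gain.

**THEOREM 1.3.**

1. *There is $c>0$ such that, for every sufficiently large integer $N$, the chirp $N^{-1/2}e(x^2/N)$ is within $N^{-c}$ of a linear combination of at most $N^{1-c}$ Dirac and Fourier atoms. Every incoherent union of Dirac–Fourier blocks has $\beta_\tau\ge1/(1-c)$ for $1\le\tau<2$.*
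2. *Put $\beta^*:=(2-\frac34\log_23)^{-1}>1.23$. The Haar–Walsh dictionary has $\beta_\tau\ge\beta^*$ for $1\le\tau<2$. The union of the standard complete systems of $N+1$ bases of $\mathbb C^N$, $N=2^j$, has $\beta_1\ge\beta^*$.*

We do not determine the exact gains in Theorem 1.3. Its proof borrows from work on matrix non-rigidity: approximation by a polynomial on typical inputs [13], and dimension counting among symmetric functions [14]. The closest results to part 1 are those of Malykhin [15] and Sinai [16] on low-dimensional approximation of the trigonometric system in $L_p$, $p<2$. Here we need the approximating space to be spanned by few sines, and the exceptional set to be small.

Section 2 collects general estimates. Sections 3, 4 and 5 prove the three theorems in turn. We conclude with a consequence for Matching Pursuit.

## 2. GAIN AND BERNSTEIN INEQUALITIES

### 2.1. General results

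Constants $C,c>0$ may change from line to line. We use two standard facts. A sequence $c$ with $M$ nonzero terms has $\|c\|_\tau\le M^\alpha\|c\|_2$. Deleting the $M$ largest terms of any sequence $c$ leaves an $\ell^2$ norm at most $M^{-\alpha}\|c\|_\tau$ (Stechkin's inequality).

In a block of dimension $N$, the Gram matrix of $m\le\sqrt N/2$ atoms has all its eigenvalues in $[1/2,3/2]$. Hence

$$\|c\|_2\le\sqrt2\,\Big\|\sum_kc_kg_k\Big\|\quad\text{if $c$ has at most $\sqrt N/2$ nonzero terms.} \tag{4}$$

For larger $m$ one can expand in a single basis, using $N<4m^2$ terms. This proves (1). The following standard argument converts such inequalities into statements about rates.

**LEMMA 2.1.** *Let $\mathcal D$ be an incoherent union.*

1. *If $|f|_\tau\le Cm^{b\alpha}\|f\|$ for all $m$ and all $f\in\Sigma_m$, then $\beta_\tau\le b$.*
2. *If $m_i\to\infty$, and there are unit vectors $h_i\in\Sigma_{m_i}$ in distinct blocks with $|h_i|_\tau\ge m_i^{b\alpha-o(1)}$, then $\beta_\tau\ge b$.*

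*Proof.* Let $b'>b$, and suppose $f_i\in\Sigma_{2^i}$ satisfy $\|f-f_i\|=O(2^{-ib'\alpha})$. Then $|f_{i+1}-f_i|_\tau$ decreases geometrically, and summing the expansions gives $f\in\mathcal H^\tau$.

For the second part, pass to a subsequence with $m_{i+1}\ge2m_i$. For $0<b'<b$ put $f=\sum_im_i^{-b'\alpha}h_i$. The $i$-th partial sum lies in $\Sigma_{2m_i}$ and has error $O(m_{i+1}^{-b'\alpha})$, so $\sigma_m(f)=O(m^{-b'\alpha})$. On the other hand, $|f|_\tau\ge m_i^{-b'\alpha}|h_i|_\tau\to\infty$. □

### 2.2. Vectors without sparse expansions

The next two lemmas concern a union of $L$ perfectly incoherent bases of $\mathbb C^N$.

**LEMMA 2.2.** *Let $v$ be a unit vector with $|\langle v,g\rangle|\le\mu$ for every atom $g$, and let $\|f-v\|\le1/2$. Then*

$$|f|_\tau\ge\tfrac12L^{1/\tau-1}\mu^{-2\alpha}\quad(1\le\tau<2),\qquad |f|_\tau\ge(4\mu)^{-1/\tau}\quad(\tau\le1).$$

*Proof.* Let $f=\sum c_kg_k$. We have $\frac12\le\sum|c_k||\langle g_k,v\rangle|$ and $\sum|\langle g_k,v\rangle|^2=L$. Hölder's inequality gives the first bound, and in particular $\|c\|_1\ge1/(2\mu)$.

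As in the estimate of the spread in [1, Lemma 2.4], we have $\|c\|_\infty\le\|f\|+N^{-1/2}\|c\|_1$. Since $\|f\|\le3/2$ and $\mu\ge N^{-1/2}$, this is at most $4\mu\|c\|_1$. For $\tau\le1$ it follows that

$$\|c\|_\tau^\tau\ge\|c\|_1\|c\|_\infty^{\tau-1}\ge\|c\|_1^\tau(4\mu)^{\tau-1}\ge1/(4\mu).\qquad\square$$

**LEMMA 2.3.** *There is $c_\tau>0$, depending only on $\tau$ and $L$, such that all but at most $2^{N/2}$ vectors $\phi\in\{\pm1\}^N$ satisfy $|\phi|_\tau\ge c_\tau N^{1/\tau}$.*

*Proof.* Suppose $\phi=\sum c_kg_k$ with $\|c\|_\tau^\tau\le\epsilon N$, where $\epsilon\le1/(32L)$. Round real and imaginary parts towards zero to get $z\in\mathbb Z[\mathrm i]^{LN}$. Then $\|z\|_\tau^\tau\le\epsilon N$ and $\|c-z\|_2^2\le\sum\min(|c_k|^2,2)\le2\epsilon N$. Therefore $\|\phi-\sum z_kg_k\|\le\sqrt N/4$.

Two sign vectors giving the same $z$ differ in at most $N/16$ places, so each $z$ comes from at most $2^{0.34N}$ of them. For any $\lambda>0$, the number of possible $z$ is at most

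$$e^{\lambda\epsilon N}\Big(\sum_{w\in\mathbb Z[\mathrm i]}e^{-\lambda|w|^\tau}\Big)^{LN}.$$

This is at most $2^{N/10}$ if we take $\lambda$ large and then $\epsilon$ small. □

Since $\phi\in\Sigma_N$ and $N^{1/\tau}=N^\alpha\|\phi\|$, every incoherent union of $L$ bases has $1\le\beta_\tau\le2$. So Theorem 1.1 covers the whole possible range.

## 3. UNIONS OF BASES WITH A PRESCRIBED GAIN

### 3.1. Construction

We start from the construction of Wocjan and Beth [7], which for two bases belongs to the family of Diţă [8]. Fix $L$. Let $n=2^j$ be large, let $N=n^2$, and let $\kappa=4^i\le n$. Choose $L$ parallel classes of lines in the plane $\Omega=\mathbb F_n^2$. Below, "line" means a line of one of these classes. Each class partitions $\Omega$, and lines of different classes meet in exactly one point.

With $J$ the $4\times4$ matrix of ones, put

$$W=\Big(\tfrac12J-I\Big)^{\otimes i}\otimes\left(\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\right)^{\otimes(j-2i)}.$$

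This is an orthogonal matrix with entries $\pm n^{-1/2}$. In the basis of its columns, the constant unit vector has exactly $\kappa$ nonzero coefficients, all equal.

Number the points of each line, and place on that line the $n$ columns of $W$, extended by zero. The $l$-th class gives an orthonormal basis $\mathcal B_l^0$ of $\mathbb C^\Omega$. Let $\pi_l$ permute the points of each line of that class uniformly at random, independently for all lines and classes. Put $\mathcal B_l=\{g\circ\pi_l:g\in\mathcal B_l^0\}$. The constant unit vector $u$ has $\kappa n$ nonzero coefficients in each $\mathcal B_l$, all equal to $(\kappa n)^{-1/2}$.

For $\phi\in\{\pm1\}^\Omega$ and real $t$, multiply the atoms of the first basis pointwise by $e^{\mathrm it\phi}$:

$$\mathcal D(\phi,t):=e^{\mathrm it\phi}\mathcal B_1\cup\mathcal B_2\cup\dots\cup\mathcal B_L.$$

The supports of atoms from different bases share one point, so these bases are perfectly incoherent.

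Set $\eta=\epsilon\log^{-6}N$, where $\epsilon>0$ is small in terms of $L$. An $m$-term expansion can be arbitrarily ill-conditioned, but we show that it can be replaced by a stable one that is only slightly longer.

**PROPOSITION 3.1.** *With probability tending to 1 as $n\to\infty$, the following holds for all $\phi$, all $|t|\le1/(8L)$ and all $m\le\eta\kappa n/(64L)$. Every $m$-term sum $f$ from $\mathcal D(\phi,t)$ has an expansion with at most $3m/\eta$ terms and $\|c\|_2\le5\|f\|$.*

The idea is to confine all cancellations to a few lines, and to expand again on those lines.

### 3.2. Random estimates

Call a vector *light* in one of our bases if it has at most $\eta n$ nonzero coefficients on each line. Let $\mathcal A^l$ be the set of vectors of norm at most 1 that are light in $\mathcal B_l^0$. They satisfy $\|a\|_\infty\le\sqrt\eta$. Put $S=\log_2N$. The constants $C$ in this subsection are absolute. We first apply Maurey's empirical method, as in [9].

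**LEMMA 3.2.** *For $1\le s\le S$ there is $\mathcal A^l_s\subset\mathcal A^l$, with $\log|\mathcal A^l_s|\le C4^s\log^2N$, such that every $a\in\mathcal A^l$ has some $a_s\in\mathcal A_s^l$ with $\|a-a_s\|_\infty\le2^{-s}\sqrt\eta$.*

*Proof.* Put $\lambda=2^{-s-1}\sqrt\eta$, and let $r_\ell$ be the norm of $a$ on a line $\ell$ of the class. If $r_\ell\le2^{-s-1}$, then $|a|\le\lambda$ on $\ell$, and we approximate $a$ there by zero.

Otherwise let $\rho_\ell$ be the power of two in $[r_\ell,2r_\ell)$. The restriction of $a$ to $\ell$ is a convex combination of the vectors $2\sqrt{\eta n}\,\rho_\ell\zeta g$, where $\zeta^4=1$ and $g$ is an atom on $\ell$. Their entries have modulus at most $2\sqrt\eta\,\rho_\ell$. By Hoeffding's inequality and a union bound over the points of $\ell$, some average of $\lceil C4^s\rho_\ell^2\log N\rceil$ of them is uniformly within $\lambda$ of $a$ on $\ell$.

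Since $4^s\rho_\ell^2\ge1/4$ and $\sum\rho_\ell^2\le4$, the whole approximant is described by at most $C4^s\log N$ triples $(\rho_\ell,\zeta,g)$. Each triple has at most $N^2$ possible values. So $\mathcal A^l$ is covered by $\exp(C4^s\log^2N)$ uniform balls of radius $\lambda$. Choose a point of $\mathcal A^l$ in each ball that meets it. □

With $a_0=0$ and $a^{(s)}=a_s-a_{s-1}$, we obtain

$$\|a^{(s)}\|_\infty\le3\cdot2^{-s}\sqrt\eta,\qquad\|a^{(s)}\|\le2,\qquad\Big\|a-\sum_{s=1}^Sa^{(s)}\Big\|\le\sqrt\eta. \tag{5}$$

Let $E_l$ be the operator that averages over each line of class $l$. The next lemma is the usual martingale estimate for permutations [10].

**LEMMA 3.3.** *For fixed $a,b\in\mathbb C^\Omega$, put $V=\min(\|a\|_\infty\|b\|,\|a\|\|b\|_\infty)$. Then for $r>0$,*

$$\mathbb P\big(|\langle a\circ\pi_l-E_la,b\rangle|>rV\big)\le4e^{-r^2/64}.$$

*Proof.* Reveal the values $\pi_l(x)$ in order of decreasing $|b(x)|$. Given the past, the completions of two possible values of $\pi_l(x)$ correspond by exchanging the images of $x$ and of a later point. Such an exchange alters $\langle a\circ\pi_l,b\rangle$ by at most $4\|a\|_\infty|b(x)|$. Azuma's inequality for the real and imaginary parts gives the bound with $\|a\|_\infty\|b\|$. The other follows from $\langle a\circ\pi_l,b\rangle=\langle a,b\circ\pi_l^{-1}\rangle$. □

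Light vectors from different bases turn out to be almost orthogonal, apart from their components along $u$.

**LEMMA 3.4.** *With probability tending to 1, for all $l\ne l'$, $a\in\mathcal A^l$ and $b\in\mathcal A^{l'}$,*

$$\big|\langle a\circ\pi_l,b\circ\pi_{l'}\rangle-\langle a,u\rangle\langle u,b\rangle\big|\le C\sqrt\epsilon. \tag{6}$$

*Proof.* The product $E_{l'}E_l$ is the projection onto $u$. So the sesquilinear form in (6) equals

$$\langle a\circ\pi_l-E_la,\ b\circ\pi_{l'}\rangle+\langle E_la,\ b\circ\pi_{l'}-E_{l'}b\rangle.$$

Evaluate it on a pair $(a^{(s)},b^{(s')})$, and let $\bar s=\max(s,s')$. Apply Lemma 3.3 to both terms, conditioning on $\pi_{l'}$ in the first. By (5), $V\le6\cdot2^{-\bar s}\sqrt\eta$ in both cases.

There are at most $\exp(C4^{\bar s}\log^2N)$ such pairs. Take $r=C'2^{\bar s}\log N$ with $C'$ large. With probability tending to 1, the form is then at most $C\sqrt\eta\log N$ in modulus on all pairs, for all $s,s'$. Summing over the $S^2$ values of $(s,s')$ gives $C\sqrt\eta\log^3N=C\sqrt\epsilon$. The remainders in (5) contribute $O(\sqrt\eta)$. □

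Let $\mathcal L$ be a set of lines, let $\ell$ be a line, and let $X$ be the set of points where $\ell$ meets a line of $\mathcal L\setminus\{\ell\}$. We say that $\mathcal L$ *captures* $\ell$ if some combination $y$ of at most $\eta n$ atoms on $\ell$ has $\|1_Xy\|^2>\|y\|^2/(16L)$. This property persists when $\mathcal L$ is enlarged, and does not depend on $\phi$ or $t$.

**LEMMA 3.5.** *With probability tending to 1, every set of $h$ lines, $1\le h\le n/(32L)$, captures fewer than $h/2$ of its members.*

*Proof.* Fix $\mathcal L$ and a member $\ell$, of class $l$. For $a\in\mathcal A^l$ we have $\langle E_l|a|^2,1_X\rangle\le|X|/n\le1/(32L)$.

The function $|a_s|^2-|a_{s-1}|^2$ has norm at most $6\cdot2^{-s}\sqrt\eta$, and $\||a|^2-|a_S|^2\|_1\le2\sqrt\eta$. Apply Lemma 3.3 to these increments, with $b=1_X$ and $r=C'2^s\log N$. Outside an event of probability $N^{-10}$, every $a\in\mathcal A^l$ satisfies

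$$\|1_X(a\circ\pi_l)\|^2\le\frac1{32L}+C\sqrt\eta\log^2N\le\frac1{16L}.$$

So $\ell$ is captured with probability at most $N^{-10}$.

For fixed $\mathcal L$, capture of $\ell$ depends only on the permutation attached to $\ell$. These events are therefore independent, and at least $h/2$ of them occur with probability at most $2^hN^{-5h}$. There are at most $N^h$ sets of $h$ lines. Sum over $h$. □

### 3.3. Stable expansions

*Proof of Proposition 3.1.* Assume the conclusions of Lemmas 3.4 and 3.5, with $\epsilon$ so small that the right side of (6) is at most $1/(8L)$. Fix an $m$-term expansion of $f$.

Start with the set of the $h_0$ lines that carry more than $\eta n$ of its atoms. Then $2h_0\le2m/(\eta n)\le n/(32L)$. As long as the current set captures a line outside it, add that line. If $h_0=0$, nothing is added. Otherwise the size never reaches $2h_0$, since the set would then capture its $h_0$ added members. Let $\mathcal L$ be the final set and $U$ its union.

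Let $y$ be the part of the expansion carried by lines outside $\mathcal L$, and let $c'$ be its coefficient sequence. Write $y=\sum_ly_l$ according to the bases. Each $y_l$ is light, and $\sum\|y_l\|^2=\|c'\|_2^2$.

A unit vector with at most $m$ coefficients in $\mathcal B_l$ has inner product at most $\sqrt{m/(\kappa n)}$ with $u$, in modulus. Multiplication by $e^{\mathrm it\phi}$ moves a unit vector by at most $|t|$. Hence (6) gives, for $l\ne l'$,

$$|\langle y_l,y_{l'}\rangle|\le\Big(\frac1{8L}+\frac m{\kappa n}+|t|\Big)\|y_l\|\|y_{l'}\|\le\frac{\|y_l\|\|y_{l'}\|}{2L}.$$

It follows that $\frac12\|c'\|_2^2\le\|y\|^2\le\frac32\|c'\|_2^2$. No line outside $\mathcal L$ is captured, so

$$\|1_Uy\|^2\le L\sum_l\|1_Uy_l\|^2\le\|c'\|_2^2/16.$$

Since $f=y$ outside $U$, we get $\|f\|\ge(2^{-1/2}-1/4)\|c'\|_2$. Thus $\|c'\|_2\le3\|f\|$ and $\|f-y\|\le4\|f\|$.

The vector $f-y$ is supported on $U$. Assign each point of $U$ to one line of $\mathcal L$ through it, split $f-y$ accordingly, and expand each piece in the atoms of its line. The pieces have disjoint supports, so the resulting coefficients have norm $\|f-y\|$. There are at most $2h_0n\le2m/\eta$ of them. Together with $c'$, they form the required expansion. □

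*Proof of Theorem 1.1.* We build one block for each large $n=2^j$. Let $\kappa$ be the largest power of 4 not exceeding $n^{2/\beta-1}$, so that

$$N^{1/\beta}/4<\kappa n\le N^{1/\beta}.$$

Fix permutations satisfying Proposition 3.1. By Lemma 2.3, some $\phi\in\{\pm1\}^\Omega$ has $|\phi|_\tau\ge c_\tau N^{1/\tau}$ in the dictionary $\bigcup\mathcal B_l$, for all $\tau\in\{1,1/2,\dots,1/N\}$.

For $t$ small enough, these inequalities hold in $\mathcal D(\phi,t)$ with $c_\tau/2$ in place of $c_\tau$. Otherwise a convergent sequence of coefficient vectors, taken as $t\to0$, would contradict one of them. Fix such a $t\in(0,1/(8L)]$ and use $\mathcal D(\phi,t)$ as the block.

*Lower bound.* Given $\tau<2$, choose an integer $r\ge1/\tau$. From $\|c\|_{1/r}\le(LN)^{r-1/\tau}\|c\|_\tau$ we get $|\phi|_\tau\ge cN^\alpha\|\phi\|$ in all large blocks. However,

$$\phi=\frac{n}{\mathrm i\sin t}\big(e^{\mathrm it\phi}u-(\cos t)\,u\big).$$

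The first term uses $\kappa n$ atoms of the first basis, and the second uses $\kappa n$ atoms of $\mathcal B_2$. Thus $\phi\in\Sigma_m$ with $m=2\kappa n\le2N^{1/\beta}$.

*Upper bound.* Every $m$-term sum $f$ in a block has an expansion with at most $C(m\log^62m)^\beta$ terms and $\|c\|_2\le5\|f\|$. For $m\le n/2$ this follows from (4). For larger $m$ we have $\log N\le2\log2m$, and Proposition 3.1 applies unless $m>\eta\kappa n/(64L)$. In that case $N\le C(m\log^62m)^\beta$, and we expand in a single basis.

Since $\beta\ge1$, the same statement follows for sums spread over several blocks. This gives (2), and Lemma 2.1 gives $\beta_\tau=\beta$. □

## 4. CHIRP DICTIONARIES

In special square dimensions, subfields produce exact relations among about $\sqrt N$ incoherent atoms [11]. Prime fields have no such structure. We use instead the fact that a sum of real squares vanishes only at the origin, in the spirit of Behrend's construction [12].

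### 4.1. Prime dimension

Write $\|y\|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. Constants in this subsection depend on $d$, and later on $A$.

**LEMMA 4.1.** *Let $d=2^s\ge2$, let $p$ be a sufficiently large prime, and put $Q=p^{1/d}$. There are $a,b_1,\dots,b_d\in\mathbb Z_p$ such that every nonzero $x\in\mathbb Z_p$ satisfies*

$$\|ax^2/p\|_{\mathbb T}\ge1/Q\qquad\text{or}\qquad\max_r\|b_rx/p\|_{\mathbb T}\ge cQ^{-1/2}.$$

*Proof.* Group the first $2s$ primes into pairs. In each pair, one of the two primes or their product is a square modulo $p$. Call the chosen integers $D_1,\dots,D_s$. The ring $\mathcal O=\mathbb Z[\sqrt{D_1},\dots,\sqrt{D_s}]$ is an order in a totally real field of degree $d$, and there is a surjective ring homomorphism $\varphi:\mathcal O\to\mathbb Z_p$. Only finitely many rings occur for a given $d$.

Using the real embeddings, regard $\mathcal O$ as a lattice in $\mathbb R^d$ with coordinatewise multiplication. For nonzero $\xi\in\mathcal O$ we have $\prod_r|\xi_r|=[\mathcal O:\xi\mathcal O]$. Hence $|\xi|\ge1$, and $|\xi|\ge Q$ if $\xi$ lies in the ideal $P=\ker\varphi$.

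The lattice $P$ has covolume comparable to $Q^d$. By Hermite's reduction theorem, it has a basis $v_1,\dots,v_d$ with $\prod|v_r|\le CQ^d$. Thus $|v_r|\le CQ$, and by Cramer's rule the dual basis satisfies $|\omega_r|\le C/Q$.

Every point of $\mathbb R^d$ is therefore within $C_1/Q$ of the dual lattice $P^*$, for some $C_1\ge1$. Approximating $(2C_1/Q)(1,\dots,1)$, we find $\omega_0\in P^*$ with all coordinates in $[1/Q,3C_1/Q]$.

Each element of $P^*$ defines a character of $\mathcal O/P$. So there are $a,b_r\in\mathbb Z_p$ such that, modulo 1,

$$\omega_0\cdot\xi\equiv a\varphi(\xi)/p,\qquad\omega_r\cdot\xi\equiv b_r\varphi(\xi)/p\qquad(\xi\in\mathcal O).$$

Suppose that $x\ne0$ and $\|b_rx/p\|_{\mathbb T}<cQ^{-1/2}$ for all $r$. Subtracting integer multiples of the $v_r$, choose $\xi\in\varphi^{-1}(x)$ with $|\omega_r\cdot\xi|<cQ^{-1/2}$ for $1\le r\le d$. Then $1\le|\xi|\le Cc\sqrt Q$. For $c$ small this gives

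$$\frac1Q\le\omega_0\cdot\xi^2\le\frac{3C_1}{Q}|\xi|^2\le\frac12.$$

Since $\varphi(\xi^2)=x^2$, the first alternative holds. □

*Proof of Theorem 1.2, part 1.* The kernel $K_R(y)=R^{-1}\sum_{0\le r<R}e(ry)$ satisfies

$$K_R(0)=1,\qquad|K_R(y)|\le\min\big(1,(2R\|y\|_{\mathbb T})^{-1}\big). \tag{7}$$

With $\nu=\lceil(A+1)\log_2p\rceil$, put

$$f(x)=\Big(K_{\lceil Q\rceil}(ax^2/p)\prod_{r=1}^dK_{\lceil\sqrt Q/c\rceil}(b_rx/p)\Big)^\nu .$$

Then $f(0)=1$, and Lemma 4.1 gives $|f(x)|\le2^{-\nu}$ for $x\ne0$. Hence $\|f-\delta_0\|\le p^{-A}$.

Each power $K_R^\nu$ has at most $R\nu$ frequencies. So $f$ involves at most $Cp^{1/2+1/d}\log^{d+1}p$ chirps, from at most $Cp^{1/d}\log p$ bases. Take $d>1/\varepsilon$.

The spike has inner product $p^{-1/2}$ with every chirp. By Lemma 2.2, $|f|_\tau\ge c\,p^{1/(2\tau)}$ for $\tau\le1$. Lemma 2.1, with $\varepsilon\to0$, gives $\beta_\tau\ge1/(\tau\alpha)=2/(2-\tau)$. At $\tau=1$ this matches (1). □

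### 4.2. A fixed number of bases

*Proof of Theorem 1.2, part 2.* For $y\in\mathbb Z^j$,

$$1_{y=0}=\frac1q\sum_{a=0}^{q-1}\int_{-1/2}^{1/2}e\big((a+\theta)|y|^2/q\big)\,e^{-\pi|y|^2/q}\,d\theta.$$

Sum over $y\equiv x\pmod q$ and apply Poisson's formula. With $z=1-2\mathrm i\theta$, this gives

$$\delta_0(x)=\frac1q\sum_{a=0}^{q-1}\sum_{b\in\mathbb Z^j}h_b\,e\Big(\frac{a\,x\cdot x+b\cdot x}q\Big),\qquad h_b=\int_{-1/2}^{1/2}(qz)^{-j/2}e^{-\pi|b|^2/(qz)}\,d\theta.$$

Since $|z|\ge1$ and $\operatorname{Re}(1/z)\ge1/2$, we have $|h_b|\le q^{-j/2}e^{-\pi|b|^2/(2q)}$.

Keep the terms with $|b|^2\le\rho:=3jq\log q$. Using $\sum_{k\in\mathbb Z}e^{-\pi k^2/T}\le1+\sqrt T$, the $\ell^2$ error is at most

$$e^{-\pi\rho/(4q)}(1+2\sqrt q)^j\le(3q^{-3/2})^j,$$

which tends to zero. The number of retained $b$ is at most

$$e^{\pi j}\sum_be^{-\pi j|b|^2/\rho}\le(Cq\log q)^{j/2},$$

with $C$ absolute. So we use at most $q(Cq\log q)^{j/2}$ atoms. Lemma 2.2 with $\mu=q^{-j/2}$, followed by Lemma 2.1, gives $\beta_\tau\ge2\log q/\log(Cq\log q)$. □

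## 5. SPIKES AND SINES

### 5.1. The Dirac–Fourier dictionary in every dimension

Let $n=2^d$. Write $x\in\mathbb Z_n$ as $\sum_{i<d}x_i2^i$ with binary digits, and put $w_I(x)=\prod_{i\in I}(-1)^{x_i}$. Fourier coefficients are normalized so that $w_I(x)=\sum_\nu\hat w_I(\nu)e(\nu x/n)$, and likewise on $\mathbb Z_N$.

**LEMMA 5.1.** $\sum_\nu|\hat w_I(\nu)|^{3/2}\le4^{2|I|+1}$.

*Proof.* Divide the digit positions into at most $2|I|+1$ runs: the singletons of $I$ and the gaps between them. Then $|\hat w_I(\nu)|$ is a product over the runs. The run $\{i,\dots,i+r-1\}$ contributes $|K_{2^r}(\nu2^{i-d}+\theta)|$ with $\theta\in\{0,1/2\}$.

This factor depends only on the digits of $\nu$ in positions below $d-i$. As the top $r$ of those digits vary, its argument runs over $2^r$ equally spaced points of the circle. By (7), the corresponding sum of $3/2$-th powers is at most $2+2\sum_{k\ge1}(2k)^{-3/2}<4$. Sum successively over these groups of digits, starting with the highest. □

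*Proof of Theorem 1.3, part 1.* We work on $\{0,\dots,N-1\}$ with the norm $\|h\|_*=N^{-1/2}\|h\|$, and approximate $\gamma(x)=e(x^2/N)$. Choose $n=2^d\le N^{1/3}<2n$. Put

$$D=\lceil6\lambda d\rceil,\qquad B=(2ed/D)^D.$$

Fix $\lambda>0$ so small that $D\le d/2$ and $B^{30}\le\sqrt n$ for large $N$.

*Step 1: a polynomial approximation outside a small set.* Let $a(x)=\lfloor2nx/N\rfloor$, and define $G$ by

$$\gamma(x)=G(x)\,e(a(x)x/n).$$

On each of the $2n$ intervals where $a(x)$ is constant, $|G(x+1)-G(x)|\le C/n$.

For fixed $a$, choose $\theta_i\equiv a2^i/n\pmod1$ with $|\theta_i|\le1/2$. In terms of the digits of $x\bmod n$,

$$e(ax/n)=e\Big(\tfrac12\sum_i\theta_i\Big)e^{-\mathrm iY},\qquad Y=\pi\sum_i\theta_i(-1)^{x_i}.$$

By Hoeffding's inequality, $|Y|>\lambda d$ for at most a fraction $2e^{-\lambda^2d/5}$ of the residues. Each interval has length at least $n$. So the set $Z$ of points where $|Y|>\lambda d$ has size at most $4Ne^{-\lambda^2d/5}$.

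Replace $e^{-\mathrm iY}$ by its Taylor polynomial of degree $D-1$. Outside $Z$ the error is at most $(\lambda d)^D/D!\le2^{-D}$. Expanding the powers of $Y$, we obtain an approximant

$$h(x)=\sum_{|I|<D}G(x)\rho_I(a(x))\,w_I(x\bmod n),\qquad|\rho_I|\le\sum_{r<D}\frac{(2d)^r}{r!}\le B.$$

The sum over $I$ has at most $B$ terms.

*Step 2: from Walsh functions to exponentials.* Lemma 5.1 gives $\|\hat w_I\|_{3/2}\le4^{4D/3}\le B$. Keep the $\lceil B^{24}\rceil$ largest Fourier coefficients of each $w_I$, and let $h'$ be the resulting version of $h$. The discarded coefficients of $w_I$ have $\ell^2$ norm at most $B^{-3}$, and the retained ones have $\ell^1$ norm at most $2B^{12}$. Each residue modulo $n$ occurs at most $2N/n$ times, so $\|h-h'\|_*\le\sqrt2/B$.

*Step 3: counting sines.* Write $\nu/n=k/N+\theta$ with $k$ an integer and $|\theta|\le1/N$. Up to modulation by a sine of $\mathbb Z_N$, each term of $h'$ is a multiple of

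$$F(x)=G(x)\rho_I(a(x))e(\theta x).$$

We have $|F|\le B$. The cyclic difference $\Delta F$ is at most $CB/n$ in modulus, except at $2n$ points at most. Since $n^3\le N$, this gives $\|\Delta F\|_*\le CB/n$.

Put $R=N/n$, and represent frequencies by integers $|k|\le N/2$, so that $|e(k/N)-1|\ge4|k|/N$. By Cauchy–Schwarz and Parseval,

$$\|\hat F\|_1^2\le\sum_k\frac1{1+k^2/R^2}\cdot\sum_k\Big(1+\frac{k^2}{R^2}\Big)|\hat F(k)|^2\le CR\big(\|F\|_*^2+n^2\|\Delta F\|_*^2\big)\le CRB^2.$$

Hence $\|\widehat{h'}\|_1\le CB^{14}\sqrt R$. Keeping the $\lceil B^{30}R\rceil\le2N/\sqrt n$ largest Fourier coefficients of $h'$ adds an error at most $C/B$.

Finally, use spikes to make the approximant equal to $\gamma$ on $Z$. We have used at most $2N/\sqrt n+4Ne^{-\lambda^2d/5}$ atoms, with total error at most $2^{-D}+C/B$. These are at most $N^{1-c}$ and $N^{-c}$ for some absolute $c>0$.

By the Gauss sum estimate, $N^{-1/2}\gamma$ has inner product at most $\sqrt{2/N}$ in modulus with every spike and every sine. Lemmas 2.2 and 2.1 finish the proof. □

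### 5.2. Walsh functions and complete systems

Let $N=2^j$. On $\mathbb F_2^j$ put $\gamma(x)=N^{-1/2}\mathrm i^{|x|}$, where $|x|$ is the Hamming weight.

**LEMMA 5.2.** *The vector $\gamma$ is exactly a linear combination of at most $4N^{1/\beta^*}$ spikes and Walsh functions.*

*Proof.* Identify $\ell^2(\mathbb F_2^j)$ with $(\mathbb C^2)^{\otimes j}$. Let $v$ be one of the four Dirac and Walsh atoms of $\mathbb C^2$, and let $v'$ be the other atom of its basis. Consider the tensor products of copies of $v$ and $v'$ with at most $r=\lfloor j/4\rfloor$ factors $v'$. Over the four choices of $v$, this gives at most $4\sum_{k\le r}\binom jk\le4N^{1/\beta^*}$ atoms, because $1/\beta^*$ is the binary entropy of $1/4$.

Suppose that a linear functional $\Lambda$ vanishes on all these atoms. The binary form $z\mapsto\Lambda(z^{\otimes j})$ has degree $j$, and vanishes to order at least $r+1$ at four distinct projective points. Since $4(r+1)>j$, it is zero. So the atoms span every tensor power $z^{\otimes j}$, including $\gamma$. □

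The standard complete system [17, 18] consists of the Dirac basis and the $N$ bases

$$\big\{N^{-1/2}\mathrm i^{x^{T}Sx}(-1)^{b\cdot x}:\ b\in\mathbb F_2^j\big\},\qquad S\in\mathcal S.$$

Here $\mathcal S$ is a set of $N$ symmetric zero-one matrices, containing 0, whose differences are nonsingular modulo 2. One may take the matrices of the forms $\mathrm{Tr}(axy)$, $a\in\mathbb F_N$. Exponents of $\mathrm i$ are computed over the integers.

For any symmetric integer matrix $M$, expanding the square and substituting $x'=x+y$ gives

$$\Big|\sum_x\mathrm i^{x^TMx}(-1)^{b\cdot x}\Big|^2\le\sum_y\Big|\sum_x(-1)^{x^TMy}\Big|=N\,|\ker(M\bmod2)|. \tag{8}$$

*Proof of Theorem 1.3, part 2.* The blocks of the Haar–Walsh dictionary are Dirac–Walsh pairs, and $\gamma$ has inner products of modulus $N^{-1/2}$ with all their atoms. Lemmas 5.2, 2.2 and 2.1 give the first assertion.

For the complete system we change coordinates. Let $A$ be an upper triangular zero-one matrix with unit diagonal. Composition with $A$ modulo 2 permutes the spikes and permutes the Walsh functions. So Lemma 5.2 also applies to

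$$\gamma(Ax\bmod2)=N^{-1/2}\mathrm i^{x^TA^TAx}.$$

By uniqueness of triangular factorization, the matrices $A^TA$ are distinct modulo 2. They form a fraction $2^{-j}$ of all symmetric binary matrices.

A uniformly random symmetric binary matrix annihilates a given $r$-dimensional subspace with probability $2^{-rj+r(r-1)/2}$. There are at most $4\cdot2^{r(j-r)}$ such subspaces. So its kernel has dimension at least $r$ with probability at most $4\cdot2^{-r(r+1)/2}$.

For $r=\lceil2\sqrt j\rceil+2$ this is less than $2^{-2j}$. By a union bound over $\mathcal S$, some $A$ makes the kernel of every $A^TA-S$ modulo 2 have dimension less than $r$. By (8), the corresponding vector has inner product at most $N^{-1/2+o(1)}$ in modulus with all $N(N+1)$ atoms. Apply Lemmas 2.2 and 2.1 with $\tau=1$. □

## 6. CONCLUSION

Unions of perfectly incoherent bases can multiply approximation rates by any factor between 1 and 2, whatever the number of bases. The chirp dictionary attains the factor 2 at $\tau=1$, and spikes and sines attain a factor strictly larger than 1.

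Gribonval and Nielsen expected that Matching Pursuit would have difficulty exploiting such gains. This is indeed the case. Let $\tau\le1$ and $1<b<\beta_\tau$, and take $f\notin\mathcal H^\tau$ with $\sigma_m(f)=O(m^{-b\alpha})$. The coefficients $a_k$ and residuals $r_m$ of plain Matching Pursuit satisfy $\sum_{k>m}|a_k|^2\le\|r_m\|^2$. Hence

$$\Big(\sum_{m<k\le2m}|a_k|^\tau\Big)^{1/\tau}\le m^\alpha\|r_m\|.$$

A rate $\|r_m\|=O(m^{-s})$ with $s>\alpha$ would therefore put $f$ in $\mathcal H^\tau$. With chirps, for example, there are signals with $\sigma_m(f)=O(m^{-1+\varepsilon})$ that have no $\ell^1$ expansion, and on which Matching Pursuit achieves no power rate better than $m^{-1/2}$.

The exact gain of the Dirac–Fourier and Haar–Walsh pairs remains open, as does the existence of any gain for these pairs when $\tau$ is small. There is some evidence against doubling. In the notation of Section 5.2, the matrix $\gamma(x+y)$ is a diagonal rescaling of the Walsh matrix. An exact $m$-term expansion of $\gamma$ writes it as a matrix of rank at most $m$ plus a matrix with at most $mN$ nonzero entries. The rigidity theorem of Cao, Qi and Wang [19, Theorem 1.2] then forces $m\ge N^{1/\sqrt2-o(1)}$. That bound concerns one particular vector, and we do not know how to extend it to all vectors that are flat in both bases.
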